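\documentclass[aps,pre,onecolumn]{revtex4-2}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newcommand{\ba}{{\boldsymbol{\alpha}}}
\newcommand{\bb}{{\boldsymbol{\beta}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Correlations in bootstrapped random matrix cascades: complete enumeration, and sharp variance bounds for isotropic ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Thick disordered media can be simulated cheaply by multiplying $N$ transfer matrices taken from a stored pool, at the price of correlations between realisations. For zero mean matrices with uncorrelated elements of equal variance, Byrnes, Greaves and Foreman showed that the correlation between two orderings of the same factors is set by a cycle number $K$, and they counted the orderings for four values of $K$. We count them in closed form for every $K$, and extend the enumeration to products that share only some of their factors. The variance added by bootstrapping then follows exactly for the mean transfer matrix, in both their diffusive and their ballistic model, and for the mean intensity in the real Gaussian ensemble. We further show that the same cycles control all invariant observables of finite variance in all isotropic ensembles, and obtain a variance bound with best possible constants. When the thin slabs differ only by their random rotations, an explicit choice of orderings gives $N_Z$ pairwise independent values of any such observable from a pool of $O(N+\sqrt{NN_Z})$ matrices, an order which is optimal in the worst case. Throughout, no pool matrix is used twice within one product.
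\end{abstract}

\maketitle

\section{Introduction}

A thick scattering medium is commonly modelled as a stack of independent thin slabs, so that its transfer matrix is a long product of random matrices \cite{MPK,Beenakker}. Numerical studies need many such products, and generating every factor afresh is expensive. Byrnes, Greaves and Foreman \cite{BGF} proposed drawing the factors from pre-computed pools, and asked how much statistical accuracy is lost as a result. In their diffusive model, two products of $N$ matrices of size $M\times M$ have correlated elements only if they contain the same factors. The covariance is then proportional to $M^K$, where $K$ counts certain cycles determined by the two orderings. Their main result gives the number $\nu(K,N)$ of orderings with a given $K$ in the four cases $K=0,N-3,N-2,N-1$. The other cases, which contain all but a vanishing fraction of the orderings for large $N$, were left open. The ballistic regime was treated only in outline, and correlations were evaluated only for the matrix elements themselves.

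The underlying combinatorics is that of a product of two long cycles. The total number of cycles in such a product was enumerated by Zagier and by Stanley \cite{Zagier,Stanley}, and the same numbers occur in genome rearrangement as the Hultman numbers \cite{BP,DL}. Bernardi, Du, Morales and Stanley \cite{BDMS} counted the cycles that avoid uniformly placed marks, and related questions are treated in Refs.~\cite{FV,BonaPittel,Chen}. The number $K$ instead omits the cycles through two marks that are adjacent on one of the long cycles, a configuration which also arises in sorting by context directed swaps \cite{Gaetz}. We know of no earlier general formula for $\nu(K,N)$. On the statistical side, a pool based sample mean is an incomplete $U$-statistic \cite{Blom}. For a pool of $N_X$ matrices, Hoeffding's inequality \cite{Hoeffding} bounds the mean correlation between realisations by $N/N_X$. This bound alone guarantees no saving, since it certifies only as much accuracy as using each pool matrix once.

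In this work we complete the enumeration and show that it is relevant well beyond the model in which it arose. Section~\ref{sec:loops} defines $K$ for any two sampling sequences. In Section~\ref{sec:enum} we give $\nu(K,N)$ for all $K$ and $N$, together with the joint law of the cycle lengths for any overlap between the sequences. The new step is a deletion argument that reduces the problem to a formula of Refs.~\cite{BDMS,FV}. Section~\ref{sec:exact} applies these counts to estimates of the mean transfer matrix and the mean intensity. In Section~\ref{sec:iso} we turn to invariant observables of isotropic ensembles. For the part of the variance due to the random rotations of the slabs, we replace Hoeffding's constant by the sharp value $(N-1)/[N_X(N_X-1)]$, and we construct sequences for which this part causes no correlation at all. Proofs are collected in Appendix~\ref{app}.

\section{Pool sampling and loops}\label{sec:loops}

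Let the pool consist of independent, identically distributed $M\times M$ matrices $\mathbb{X}^{(1)},\ldots,\mathbb{X}^{(N_X)}$. By a \emph{sequence} we always mean a list $\ba=(\alpha_1,\ldots,\alpha_N)$ of $N\le N_X$ distinct labels. It defines the product
\begin{align}
\mathbb{Z}^{\ba}=\mathbb{X}^{(\alpha_1)}\mathbb{X}^{(\alpha_2)}\cdots\mathbb{X}^{(\alpha_N)}.
\end{align}
Except in Section~\ref{sec:design}, sequences are chosen uniformly at random, independently of each other and of the pool. We write $\langle\cdots\rangle$ for the average over the pool, $\E$ for the average over sequences, and $(n)_\ell=n(n-1)\cdots(n-\ell+1)$.

Let $\hat F$ be the sample mean of a real observable $f(\mathbb{Z})$ of finite variance over $N_Z$ sequences. Every $\mathbb{Z}^\ba$ has the law of a product of independent factors, so $\hat F$ is unbiased. Separating equal from unequal pairs of samples gives
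\begin{align}
\var[\hat F]=\frac{\var[f]}{N_Z}+\Big(1-\frac1{N_Z}\Big)\Omega[f],\qquad
\Omega[f]=\E\,\cov[f(\mathbb{Z}^\ba),f(\mathbb{Z}^\bb)].\label{eq:var}
\end{align}
The first term is the variance obtained when all matrices are generated on the fly. We call $\Omega[f]$ the \emph{variance floor}, since it remains as $N_Z\to\infty$.

To compare two sequences we use a version of the cycle graph of Ref.~\cite{BP}. Give each label $a$ two vertices, $a^-$ and $a^+$, which stand for the row and column index of $\mathbb{X}^{(a)}$. For $1\le t\le N-1$, the $t$th \emph{junction} of $\ba$ is an edge joining $\alpha_t^+$ to $\alpha_{t+1}^-$. Draw the junctions of both $\ba$ and $\bb$, keeping parallel edges. Each vertex meets at most one junction of each sequence, so the components are paths and alternating cycles. We call these cycles \emph{loops} and denote their number by $K$. The \emph{length} of a loop is the number of junctions of $\ba$ on it. Thus a loop of length one is an ordered pair of labels that is adjacent in both sequences.

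The diffusive model of Ref.~\cite{BGF} consists of real matrices with
\begin{align}
\langle X_{ab}\rangle=0,\qquad \langle X_{ab}X_{cd}\rangle=r^2\delta_{ac}\delta_{bd}.\label{eq:model}
\end{align}
If $\bb$ is a rearrangement of $\ba$, averaging leaves one index at each vertex, and each junction equates two indices. Every loop gives a free sum, while the two paths pair up the external indices. Hence
\begin{align}
\langle Z^\ba_{jk}Z^\bb_{mn}\rangle=r^{2N}M^K\delta_{jm}\delta_{kn}\quad\text{or}\quad r^{2N}M^K\delta_{jk}\delta_{mn},\label{eq:cov}
\end{align}
as shown in Ref.~\cite{BGF}, and our $K$ agrees with the one used there. Identical sequences have $K=N-1$, so the total covariance relative to that case is $M^{K-N+1}$.

\section{Enumeration of loops}\label{sec:enum}

Fix $\ba$, and let $\nu(K,N)$ be the number of its $N!$ rearrangements that form $K$ loops with it. Our first result is that, for every $N\ge1$,
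\begin{align}
\Phi_N(x)\equiv\sum_{K}\nu(K,N)\,x^K
=\frac{(x+2N+3)\prod_{t=2}^N(x+t)-\prod_{t=1}^N(x-t)}{(N+1)(N+2)}.\label{eq:main}
\end{align}
To extract coefficients, write $x+2N+3=(x+1)+2(N+1)$ and use $\prod_{t=1}^N(x+t)=\sum_i c(N+1,i+1)x^i$, where $c(n,k)$ is the unsigned Stirling number of the first kind. For $0\le K\le N-1$ this gives
\begin{align}
\nu(K,N)=\frac{2}{N+2}\sum_{i=0}^K(-1)^{K-i}c(N+1,i+1)+\frac{1-(-1)^{N-K}}{(N+1)(N+2)}\,c(N+1,K+1).\label{eq:nu}
\end{align}
The four formulae of Ref.~\cite{BGF} are special cases. For instance, $\nu(0,N)$ is $2N!/(N+2)$ for even $N$ and $2N!/(N+1)$ for odd $N$. Outside those cases we find, for example, $\nu(1,10)=1{,}166{,}640+161{,}040=1{,}327{,}680$, which is the value obtained there by exhaustive search.

Two random sequences from a large pool rarely contain the same labels, so we also need the count for partial overlap. Let $\E_s$ denote the average conditional on $\ba$ and $\bb$ having exactly $s\ge1$ labels in common. For any number of variables $y_1,\ldots,y_h$ we have
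\begin{align}
\E_s\prod_{\text{loops }L}\big(1+y_1^{|L|}+\cdots+y_h^{|L|}\big)
=\sum_{|\gamma|<s}\frac{s}{s-i(\gamma)}\left[\frac{(s-1)_{|\gamma|}}{(N)_{|\gamma|}}\right]^2y_1^{\gamma_1}\cdots y_h^{\gamma_h}.\label{eq:lengths}
\end{align}
Here $|L|$ is the length of $L$, the sum is over vectors $\gamma$ of $h$ non-negative integers, $|\gamma|$ is the sum of the entries and $i(\gamma)$ is the number of non-zero entries. The first $h$ power sums are algebraically independent, so Eq.~\eqref{eq:lengths} with $h\ge s$ determines the joint law of the numbers of loops of all lengths. For their total number it gives
\begin{align}
G_{N,s}(x)\equiv\E_s\,x^K=1+\sum_{\ell=1}^{s-1}\left[\frac{(s-1)_\ell}{(N)_\ell}\right]^2\sum_{i=1}^{\ell}\frac{s}{s-i}\binom{\ell-1}{i-1}\binom{x-1}{i},\label{eq:overlap}
\end{align}
where $\Phi_N=N!\,G_{N,N}$. Table~\ref{tab} lists the resulting frequencies for $N=5$.

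\begin{table}[t]
\centering
\begin{tabular}{|c||c|c|c|c|c|}
\hline
 & $K=0$ & $K=1$ & $K=2$ & $K=3$ & $K=4$\\
\hline\hline
$s=1$ & 600 & - & - & - & -\\
$s=2$ & 1,104 & 96 & - & - & -\\
$s=3$ & 930 & 252 & 18 & - & -\\
$s=4$ & 340 & 214 & 42 & 4 & -\\
$s=5$ & 40 & 44 & 31 & 4 & 1\\
\hline
\end{tabular}
\caption{Coefficients of $N!\binom Ns G_{N,s}(x)$ for $N=5$. They count, by number of loops, the sequences made of any $s$ labels of $\ba$ and $N-s$ prescribed new labels.\label{tab}}
\end{table}

These formulae also locate the peak in $\nu(K,N)$ observed in Ref.~\cite{BGF}. As $N\to\infty$ we have, in distribution,
\begin{align}
\frac{K-\ln N}{\sqrt{\ln N}}\to\text{Normal}(0,1)\quad\text{if }s=N,\qquad
K\to\text{Poisson}\big(-\ln(1-\theta^2)\big)\quad\text{if }\frac sN\to\theta\in(0,1).\label{eq:limits}
\end{align}

\section{Exact variance floors}\label{sec:exact}

\subsection{Mean transfer matrix}

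Let $\mathbb{X}=\mu\mathbb{I}+\Delta\mathbb{X}$, where $\mu$ is real and $\Delta\mathbb{X}$ satisfies Eq.~\eqref{eq:model}. The choices $\mu=0$ and $\mu=1$ are the diffusive and ballistic models of Ref.~\cite{BGF}. Measuring the floor for $f(\mathbb{Z})=\mathbb{Z}$ by the total covariance, as is done there, we obtain
\begin{align}
\sum_{j,k,m,n}\E\,\cov[Z^\ba_{jk},Z^\bb_{mn}]
=M^2\sum_{s=1}^N\binom Ns^2\frac{\mu^{2(N-s)}r^{2s}}{(N_X)_s}\,\Phi_s(M).\label{eq:ballistic}
\end{align}
In the diffusive model only the term $s=N$ survives, and for fixed $N$ the floor falls as $N_X^{-N}$. In the ballistic model the term $s=1$ equals $M^2N^2r^2/N_X$, so that enlarging the pool is far less effective.

\subsection{Mean intensity}

Now let $\mathbb{X}$ have independent real Gaussian elements satisfying Eq.~\eqref{eq:model}, and consider the total intensity $I=\tr\mathbb{Z}\mathbb{Z}^T$. Overlaps of every size contribute, and the floor is
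\begin{align}
\frac{\Omega[I]}{\langle I\rangle^2}=\sum_{s=1}^N\binom Ns\frac{(N)_s}{(N_X)_s}\Big(\frac{2}{M^2}\Big)^sG_{N,s}\Big(\frac{M(M+1)}2\Big).\label{eq:intensity}
\end{align}
For all $M\ge2$ and $N\le N_X$ it satisfies
\begin{align}
\eta\le\frac{\Omega[I]}{\langle I\rangle^2}\le4(e^\eta-1),\qquad\eta=\frac{2N^2}{N_XM^2}.\label{eq:threshold}
\end{align}
However the three parameters vary, the relative floor therefore tends to zero if and only if $N_XM^2/N^2\to\infty$. A large number of modes helps, as anticipated in Ref.~\cite{BGF}, but once $N\gg M^2$ the pool must grow quadratically with the length of the cascade.

\section{Generalisation to isotropic ensembles}\label{sec:iso}

In this section $N\ge2$ and $\mathcal G$ is a non-trivial closed group of unitary $M\times M$ matrices. We call the ensemble \emph{isotropic} if
\begin{align}
\mathbb{X}=\mathbb{U}\mathbb{D}\mathbb{V},\label{eq:iso}
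\end{align}
where the three factors are independent, $\mathbb{U}$ and $\mathbb{V}$ are Haar distributed on $\mathcal G$, and $\mathbb{D}$ has any law. We call an observable \emph{invariant} if $f(\mathbb{U}\mathbb{Z}\mathbb{V})=f(\mathbb{Z})$ for all $\mathbb{U},\mathbb{V}\in\mathcal G$. All observables below are real, invariant and of finite variance.

One example is the real Gaussian ensemble with $\mathcal G=SO(M)$. Here $\mathbb{D}$ carries the singular values and the sign of the determinant, and $f$ can be a function of the singular values of $\mathbb{Z}$. Another is the isotropic model of flux conserving transfer matrices \cite{MPK,Beenakker}, for which Eq.~\eqref{eq:iso} is the polar decomposition and $f$ is a function of the transmission eigenvalues, such as the conductance. The ballistic model of Section~\ref{sec:exact} is not of this type in general.

\subsection{Correlation of two realisations}

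Let a subscript $\mathbb{D}$ denote conditioning on all the middle factors in the pool. If two sequences have $K=0$, then any observables $f(\mathbb{Z}^\ba)$ and $g(\mathbb{Z}^\bb)$ are \emph{independent} under this conditioning. If instead their shortest loop has length $\lambda$, then
\begin{align}
\big|\cov_{\mathbb{D}}[f(\mathbb{Z}^\ba),g(\mathbb{Z}^\bb)]\big|\le d^{\,1-\lambda}\sqrt{\var_{\mathbb{D}}[f(\mathbb{Z}^\ba)]\,\var_{\mathbb{D}}[g(\mathbb{Z}^\bb)]},\label{eq:maxcorr}
\end{align}
where $d$ is the least dimension of a non-trivial irreducible complex representation of $\mathcal G$. For $SU(M)$ with $M\ge2$, and for $SO(M)$ with $M\ge5$, we have $d=M$. For these groups, two sequences with no common adjacent ordered pair thus have conditional correlation at most $1/M$ in every observable, even if they contain the same matrices. This extends the decay with $M$ in Eq.~\eqref{eq:cov} to non-linear observables. The estimate for a single loop is a compact group version of the mixing of interleaved products studied in Refs.~\cite{GV,DV}.

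\subsection{Estimator variance}

Split the variance as $\var[f]=v_0+v_1$, where $v_0=\var[\langle f\rangle_{\mathbb{D}}]$ is due to the middle factors alone and $v_1=\langle\var_{\mathbb{D}}[f]\rangle$ is the remainder. For every isotropic ensemble and every invariant observable,
\begin{align}
\Omega[f]\le\frac{N}{N_X}\,v_0+\frac{N-1}{N_X(N_X-1)}\,v_1.\label{eq:sharp}
\end{align}
Neither coefficient can be lowered. For all $2\le N\le N_X$ and $M\ge2$ there are examples in which equality holds, with any prescribed ratio $v_0/v_1$. Hoeffding's inequality gives the coefficient $N/N_X$ for both terms, so isotropy gains a factor of about $N_X$ in the second. If $\mathbb{D}$ is not random, then $v_0=0$ and the gain applies to the whole floor.

\subsection{Loop free sampling}\label{sec:design}

The second term of Eq.~\eqref{eq:sharp} can be removed by choosing sequences that form no loops with one another. Suppose that $p=N_X+1$ is prime, and define
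\begin{align}
\alpha^{(a,u)}_t=a\,[u(N-1)+t]\bmod p,\qquad 1\le a\le N_X,\quad 0\le u<\Big\lfloor\frac{N_X-1}{N-1}\Big\rfloor.\label{eq:design}
\end{align}
These are segments of the rows of the multiplication table modulo $p$, a classical example of a Tuscan square \cite{GT}, and our use of them is in the spirit of two-point sampling \cite{CG}. Any two of these sequences have $K=0$. Consequently, if $\mathbb{D}$ is not random, any $N_Z$ of them give pairwise independent values of $f$, and
\begin{align}
\var[\hat F]=\frac{\var[f]}{N_Z}\qquad\text{for all }N_Z\le N_X\Big\lfloor\frac{N_X-1}{N-1}\Big\rfloor.\label{eq:free}
\end{align}
By Bertrand's postulate, a pool of $O(N+\sqrt{NN_Z})$ matrices then gives exactly the variance obtained from $NN_Z$ fresh ones.

Conversely, for every $M\ge2$ there is an isotropic ensemble with non-random $\mathbb{D}$, and an invariant observable with $\var[f]>0$, such that every choice of sequences made independently of the pool has
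\begin{align}
\var[\hat F]\ge\frac{N-1}{N_X(N_X-1)}\var[f].\label{eq:lower}
\end{align}
No choice of sequences can therefore guarantee the on-the-fly variance beyond $N_Z=N_X(N_X-1)/(N-1)$. Since also $N_X\ge N$, the order of the pool size above is optimal. When $N-1$ divides $N_X-1$, the range in Eq.~\eqref{eq:free} is exactly the largest possible.

\section{Conclusions}

We have determined the frequency of every correlation strength among permuted matrix products (Eqs.~\eqref{eq:main} and \eqref{eq:nu}) and extended the enumeration to arbitrary overlaps and to the loop lengths. This gave exact variance floors for the mean transfer matrix in the diffusive and ballistic models, and the pool size needed to estimate the mean intensity of a real Gaussian cascade. For invariant observables of isotropic ensembles, shared middle factors and loops are the only sources of dependence between two realisations. Their effect obeys the sharp bound of Eq.~\eqref{eq:sharp}, and loops can be avoided altogether.

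Our results require independent pool matrices and distinct labels within each product. They do not cover sampling with replacement, or a second pool whose members share thin slabs. The saving in Section~\ref{sec:design} is in matrix generations and not in matrix multiplications. Whether a dual pool can be made loop free as well is a natural next question.

\appendix

\section{Proofs of the enumeration and variance results}\label{app}

\subsection{Proof of Eqs.~\eqref{eq:lengths} and \eqref{eq:overlap}}\label{app:overlap}

We use the following known result (Ref.~\cite{BDMS}, Theorem~8 with $m=n$ and $p=1$; see also Ref.~\cite{FV}). Let a set of size $s$ be partitioned into $b$ non-empty blocks of sizes $n_1,\ldots,n_b$. The product of two independent uniform $s$-cycles maps every block to itself with probability
\begin{align}
\frac{n_1!\cdots n_b!}{(s-1)!\,(s-b+1)}.\label{eq:BDMS}
\end{align}

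Condition on the label sets of $\ba$ and $\bb$, so that their orderings are independent and uniform. Let $S$ be any set of $s\ge1$ common labels. We prove the two formulae for the loops \emph{within} $S$, meaning those whose vertices all have labels in $S$. Taking $S$ to be the set of all common labels then gives the stated results.

Append an end marker to $\ba$ and read it cyclically. This gives a uniform cyclic order on $N+1$ symbols. Deleting all symbols outside $S$, including the marker, leaves a uniform $s$-cycle $\pi_\alpha$ on $S$. Given $\pi_\alpha$, the full cyclic order is generated by inserting the deleted symbols one at a time into uniformly chosen gaps. Call $a\in S$ \emph{intact} in $\ba$ if nothing is inserted between $a$ and $\pi_\alpha(a)$. Whatever $\pi_\alpha$ is, $\ell$ given elements of $S$ are all intact with probability
\begin{align}
q_\ell=\prod_{t=s}^N\frac{t-\ell}{t}=\frac{(s-1)_\ell}{(N)_\ell}.
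\end{align}
In particular $q_s=0$. The same construction applies independently to $\bb$.

A junction of $\ba$ leads from $a^+$ to a label in $S$ exactly when $a$ is intact in $\ba$, and it then ends at $\pi_\alpha(a)^-$. A junction of $\bb$ leading from there to a label in $S$ must end at $\sigma(a)^+$, where $\sigma=\pi_\beta^{-1}\pi_\alpha$, and it exists exactly when $\sigma(a)$ is intact in $\bb$. The loops within $S$ therefore correspond, with their lengths, to those cycles of $\sigma$ whose elements are all intact in both sequences.

Expanding the product in Eq.~\eqref{eq:lengths} now gives a sum over colourings of $S$ with colours $0,1,\ldots,h$. A colouring contributes if $\sigma$ preserves its colour classes and every element of non-zero colour is intact in both sequences. Its weight is $y_1^{\gamma_1}\cdots y_h^{\gamma_h}$, where $\gamma_j$ is the number of elements of colour $j$. Since $q_s=0$, we may assume that $\gamma_0=s-|\gamma|\ge1$. There are $s!/(\gamma_0!\cdots\gamma_h!)$ colourings with these class sizes, and each has $i(\gamma)+1$ non-empty classes. By Eq.~\eqref{eq:BDMS}, the expected number preserved by $\sigma$ is $s/[s-i(\gamma)]$. Multiplying by $q_{|\gamma|}^2$ proves Eq.~\eqref{eq:lengths}.

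Set every $y_j=1$. There are $\binom hi\binom{\ell-1}{i-1}$ vectors with $|\gamma|=\ell\ge1$ and $i(\gamma)=i$, so Eq.~\eqref{eq:overlap} holds at $x=h+1$ for all $h\ge1$. Both sides are polynomials in $x$, and hence they agree identically.

\subsection{Proof of Eq.~\eqref{eq:main}}

Put $s=N$, so that $q_\ell=(N-\ell)/N$. Using $m^2=\binom m2+\binom{m+1}2$ we find, for $1\le i\le N-1$,
\begin{align}
\sum_{\ell=i}^{N-1}\binom{\ell-1}{i-1}(N-\ell)^2=\binom N{i+2}+\binom{N+1}{i+2}
=\frac{(N-i)(2N-i)}{(N+1)(N+2)}\binom{N+2}{N-i}.
\end{align}
At $i=0$ the right hand side equals $N^2$, which accounts for the constant term of Eq.~\eqref{eq:overlap}. Therefore
\begin{align}
(N+1)(N+2)\,\Phi_N(x)=(N-1)!\sum_{i=0}^{N-1}(2N-i)\binom{N+2}{N-i}\binom{x-1}{i}.
\end{align}
A term $i=N$ would add $N!\binom{x-1}N=\prod_{t=1}^N(x-t)$ to the right hand side. With that term included, we write $2N-i=N+(N-i)$ and apply Vandermonde's identity twice to obtain
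\begin{align}
(N-1)!\left[N\binom{x+N+1}{N}+(N+2)\binom{x+N}{N-1}\right]=(x+2N+3)\prod_{t=2}^N(x+t).
\end{align}
Subtracting the added term gives Eq.~\eqref{eq:main}.

\subsection{Proof of Eq.~\eqref{eq:limits}}

For $x\in[1/2,3/2]$ the second product in Eq.~\eqref{eq:main} has modulus at most $N!$, while $\prod_{t=2}^N(x+t)=\Gamma(x+N+1)/\Gamma(x+2)$. Uniformly on this interval, therefore,
\begin{align}
\frac{\Phi_N(x)}{N!}=\frac{2N^{x-1}}{\Gamma(x+2)}\,[1+o(1)].
\end{align}
Taking $x=\exp(u/\sqrt{\ln N})$ shows that the moment generating function of $(K-\ln N)/\sqrt{\ln N}$ tends to $e^{u^2/2}$ for every real $u$. This proves the first limit.

For the second, let $e_\ell(x)$ be the inner sum in Eq.~\eqref{eq:overlap}. By the colouring argument of Appendix~\ref{app:overlap}, it is the expectation of $\sum_A(x-1)^{n(A)}$, where $A$ runs over the unions of cycles of $\sigma$ with $\ell$ elements and $n(A)$ is the number of cycles in $A$. For $0\le x\le1$ it follows that $|e_\ell(x)|\le e_\ell(2)=s/(s-1)\le2$. Moreover $q_\ell\le(s/N)^\ell$, and for fixed $\ell$ we have $q_\ell\to\theta^\ell$ and $e_\ell(x)\to\binom{x+\ell-2}{\ell}$. Dominated convergence gives $G_{N,s}(x)\to(1-\theta^2)^{1-x}$, which is the generating function of the stated Poisson law.

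\subsection{Proof of Eq.~\eqref{eq:ballistic}}

Expand $\mathbb{Z}^\ba$ and $\mathbb{Z}^\bb$ according to the sets of positions, $A$ and $B$, at which $\Delta\mathbb{X}$ is chosen rather than $\mu\mathbb{I}$. Subtracting the means removes the empty sets. A pair of remaining terms has zero average unless the labels of $\bb$ on $B$ are a rearrangement of the labels of $\ba$ on $A$. There are $\binom Ns^2$ pairs with $|A|=|B|=s$, and for each pair every one of the $s!$ rearrangements occurs with probability $1/(N_X)_s$. By Eq.~\eqref{eq:cov}, applied to the two subsequences, a rearrangement with $K$ loops contributes $\mu^{2(N-s)}r^{2s}M^{K+2}$ to the total covariance. Summing $M^K$ over the rearrangements gives $\Phi_s(M)$, as required.

\subsection{Proof of Eqs.~\eqref{eq:intensity} and \eqref{eq:threshold}}

By scaling we may take $r^2=1/M$. Put $Q=M(M+1)/2$ and $z=2/M^2$. Let $\mathbb{Y}$ be the map $A\mapsto\mathbb{X}A\mathbb{X}^T$ on the $Q$ dimensional space of real symmetric matrices, with the trace inner product. For symmetric $A,B,A',B'$, Isserlis' theorem gives
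\begin{align}
\langle\tr B\mathbb{X}A\mathbb{X}^T\rangle=\frac{\tr A\,\tr B}{M},\qquad
\cov[\tr B\mathbb{X}A\mathbb{X}^T,\tr B'\mathbb{X}A'\mathbb{X}^T]=z\,\tr(AA')\tr(BB').
\end{align}
Choose an orthonormal basis whose first element is $\mathbf e=\mathbb{I}/\sqrt M$. Then $\mathbb{Y}=\mathbf e\mathbf e^T+\Delta\mathbb{Y}$, where $\Delta\mathbb{Y}$ satisfies Eq.~\eqref{eq:model} with $z$ in place of $r^2$. Furthermore, $I(\mathbb{Z}^\ba)/\langle I\rangle$ is the $(1,1)$ element of $\mathbb{Y}^{(\alpha_1)}\cdots\mathbb{Y}^{(\alpha_N)}$.

Expand this product and the one for $\bb$. A pair of terms has zero average unless $\Delta\mathbb{Y}$ is chosen on the same set $S$ of labels in both. Averaging then gives a factor $z^{|S|}$ and leaves one index at each vertex with label in $S$. Junctions equate these indices, and an index is forced to equal $1$ if it is connected to an end of either product or to a factor $\mathbf e\mathbf e^T$. One free index remains for each of the $K(S)$ loops within $S$. Hence
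\begin{align}
\frac{\cov[I(\mathbb{Z}^\ba),I(\mathbb{Z}^\bb)]}{\langle I\rangle^2}=\sum_{S\ne\emptyset}z^{|S|}Q^{K(S)},
\end{align}
where $S$ runs over sets of common labels. Given the label sets, Appendix~\ref{app:overlap} shows that $Q^{K(S)}$ has mean $G_{N,|S|}(Q)$. The expected number of sets $S$ of size $s$ is $\binom Ns(N)_s/(N_X)_s$, and Eq.~\eqref{eq:intensity} follows.

All terms of Eq.~\eqref{eq:intensity} are positive and the first equals $\eta$, which is the lower bound. For the upper bound, we use $s/(s-i)\le s/(s-\ell)$ and Vandermonde's identity in Eq.~\eqref{eq:overlap} to get
\begin{align}
G_{N,s}(Q)\le\sum_{\ell=0}^{s-1}\binom{Q+\ell-2}{\ell}\frac{(s)_\ell\,(s-1)_\ell}{[(N)_\ell]^2}.
\end{align}
Write $s=\ell+u$ with $u\ge1$. Since $(N-t)/(N_X-t)\le N/N_X$ for $0\le t<N$,
\begin{align}
\binom Ns\frac{(N)_s}{(N_X)_s}z^s\,\frac{(s)_\ell\,(s-1)_\ell}{[(N)_\ell]^2}
=\frac{z^{\ell+u}}{u!}\,\frac{[(N-\ell)_u]^2}{(N_X-\ell)_u}\,\frac{(s-1)_\ell}{(N_X)_\ell}\le z^\ell\,\frac{\eta^u}{u!}.
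\end{align}
Summing over $\ell\ge0$ and $u\ge1$ bounds Eq.~\eqref{eq:intensity} by $(1-z)^{1-Q}(e^\eta-1)$. The prefactor equals $4$ for $M=2$ and $(9/7)^5<4$ for $M=3$. For $M\ge4$ its logarithm is at most $(Q-1)z/(1-z)=1+M/(M^2-2)\le9/7<\ln4$.

\subsection{Proof of Eq.~\eqref{eq:maxcorr} and of independence for $K=0$}\label{app:corr}

Condition on the middle factors. Attach $\mathbb{U}^{(a)}$ to the vertex $a^-$ and $\mathbb{V}^{(a)}$ to $a^+$. To a junction joining $a^+$ and $b^-$ attach the product $\mathbb{V}^{(a)}\mathbb{U}^{(b)}$. If $\mathbb{W}_1,\ldots,\mathbb{W}_{N-1}$ are the junction matrices of $\ba$, invariance gives
\begin{align}
f(\mathbb{Z}^\ba)=f\big(\mathbb{D}^{(\alpha_1)}\mathbb{W}_1\mathbb{D}^{(\alpha_2)}\cdots\mathbb{W}_{N-1}\mathbb{D}^{(\alpha_N)}\big).
\end{align}
Suppose that a vertex meets exactly one member of some set of junctions. Conditionally on the matrices at all other vertices, the matrix of that junction is Haar distributed and the other matrices of the set are fixed. Removing such junctions one at a time shows that the matrices of any set of junctions containing no loop are independent and Haar distributed. This applies to the junctions of a single sequence. When $K=0$ it applies to all $2(N-1)$ junctions, which proves the independence claimed in Section~\ref{sec:iso}.

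In general we use the orthogonal decomposition of a function of independent variables \cite{Hoeffding,ES}. It reads $f(\mathbb{Z}^\ba)=\sum_Tf^\ba_T$, where $T$ runs over sets of junctions of $\ba$, and $f^\ba_T$ depends only on the $\mathbb{W}_t$ with $t\in T$ and has zero mean in each of them. Decompose $g(\mathbb{Z}^\bb)=\sum_{T'}g^\bb_{T'}$ likewise. If some vertex meets exactly one junction of $T\sqcup T'$, averaging over its matrix gives $\langle f^\ba_Tg^\bb_{T'}\rangle_{\mathbb{D}}=0$. Otherwise $T\sqcup T'$ is a union of loops. We then call $T$ \emph{closed}, and note that $T$ and $T'$ determine each other. Thus
\begin{align}
\cov_{\mathbb{D}}[f(\mathbb{Z}^\ba),g(\mathbb{Z}^\bb)]=\sum_{T\ne\emptyset\text{ closed}}\langle f^\ba_T\,g^\bb_{T'}\rangle_{\mathbb{D}}.\label{eq:expansion}
\end{align}

Consider one loop of length $\ell$, and list the matrices at its vertices in order as $\mathbb{V}_1,\mathbb{U}_1,\ldots,\mathbb{V}_\ell,\mathbb{U}_\ell$, with subscripts taken modulo $\ell$. Its junction matrices are $\mathbb{V}_t\mathbb{U}_t$ for $\ba$ and $\mathbb{V}_{t+1}\mathbb{U}_t$ for $\bb$. By the Peter--Weyl theorem, the functions of these two families that have zero mean in each argument have the orthonormal bases
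\begin{align}
\prod_{t=1}^\ell\sqrt{d_{\kappa_t}}\,\kappa_t(\mathbb{V}_t\mathbb{U}_t)_{a_tb_t}
\qquad\text{and}\qquad
\prod_{t=1}^\ell\sqrt{d_{\kappa'_t}}\,\kappa'_t(\mathbb{V}_{t+1}\mathbb{U}_t)_{a'_tb'_t}.
\end{align}
Here $\kappa_t$ and $\kappa'_t$ run over the non-trivial irreducible unitary representations, and $d_\kappa$ is the dimension of $\kappa$. Expand the matrix products with summation indices $c_t$ and $c'_t$, and apply Schur orthogonality to the Hermitian inner product of two basis functions. The average over $\mathbb{U}_t$ forces $(\kappa_t,c_t,b_t)=(\kappa'_t,c'_t,b'_t)$, and the average over $\mathbb{V}_{t+1}$ forces $(\kappa_{t+1},a_{t+1},c_{t+1})=(\kappa'_t,a'_t,c'_t)$. All representations therefore equal a single $\kappa$, and one summation index remains free. A non-zero inner product thus equals $d_\kappa^{\ell}\,d_\kappa^{-2\ell}\,d_\kappa=d_\kappa^{1-\ell}$, and each basis function has such a product with at most one function of the other basis. The matrix of inner products consequently has operator norm at most $d^{1-\ell}$.

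Different loops have disjoint vertices, so for a union of loops these matrices combine by tensor product. Each term of Eq.~\eqref{eq:expansion} is therefore at most $d^{1-\lambda}\|f^\ba_T\|\,\|g^\bb_{T'}\|$ in modulus, where the norms are conditional root mean squares. As $T\mapsto T'$ is injective, the Cauchy--Schwarz inequality gives Eq.~\eqref{eq:maxcorr}.

\subsection{Proof of Eq.~\eqref{eq:sharp}}\label{app:sharp}

The covariance in Eq.~\eqref{eq:var} is the covariance of the two conditional means plus the average of Eq.~\eqref{eq:expansion} with $g=f$. After averaging over sequences, the first part is the variance of a $U$-statistic of order $N$ in the $N_X$ middle factors. Hoeffding's inequality (Ref.~\cite{Hoeffding}, Theorem~5.2) bounds this by $N/N_X$ times the variance of the symmetrised kernel, and hence by $Nv_0/N_X$.

For the second part let $w_T=\langle(f_T^\ba)^2\rangle$, where the average now includes the middle factors. This depends only on the set of positions $T\subseteq\{1,\ldots,N-1\}$, and $\sum_{T\ne\emptyset}w_T=v_1$. We have $\langle f^\ba_Tf^\bb_{T'}\rangle\le(w_T+w_{T'})/2$. Since $\ba$ and $\bb$ are exchangeable, the second part is at most
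\begin{align}
\sum_{T\ne\emptyset}w_T\,\Pr(T\text{ is closed}).
\end{align}

To bound the probability, take $\ba=(1,\ldots,N)$, let $\ell=|T|\ge1$, and write $|T\cup(T+1)|=\ell+b$, so that $b\ge1$ and $\ell+b\le N$. If $T$ is closed, the map sending a label to its successor in $\bb$ restricts to a bijection from $T$ to $T+1$. Each of the $\ell!$ bijections either contains a directed cycle, and cannot occur, or links the $\ell+b$ labels into $b$ blocks. Contracting each block to one symbol shows that $(N-\ell)_b\,(N_X-\ell-b)_{N-\ell-b}$ of the $(N_X)_N$ sequences contain these blocks. Therefore
\begin{align}
\Pr(T\text{ is closed})\le\frac{\ell!\,(N-\ell)_b}{(N_X)_{\ell+b}}
=\binom{N_X}{\ell}^{-1}\frac{(N-\ell)_b}{(N_X-\ell)_b}\le\frac1{N_X}\cdot\frac{N-1}{N_X-1},
\end{align}
where the last step uses $1\le\ell\le N_X-1$ and $b\ge1$. This proves Eq.~\eqref{eq:sharp}.

For equality take $\mathcal G=SO(M)$ with $M\ge2$, let $\mathbb{D}=\mathrm{diag}(e^\xi,0,\ldots,0)$ with $\xi$ of finite variance, and let $f$ be the logarithm of the largest singular value. Then
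\begin{align}
f(\mathbb{Z}^\ba)=\sum_{t=1}^N\xi_{\alpha_t}+\sum_{t=1}^{N-1}\zeta_{\alpha_t\alpha_{t+1}},\qquad
\zeta_{ab}=\ln\big|(\mathbb{V}^{(a)}\mathbb{U}^{(b)})_{11}\big|.\label{eq:example}
\end{align}
The $\zeta_{ab}$ have a common finite, positive variance and are independent of the $\xi_a$. They are also pairwise independent, by the argument at the start of Appendix~\ref{app:corr}. Hence $v_0=N\var[\xi]$ and $v_1=(N-1)\var[\zeta]$. Two sequences share on average $N^2/N_X$ labels and $(N-1)^2/[N_X(N_X-1)]$ adjacent ordered pairs, so Eq.~\eqref{eq:sharp} holds with equality. Varying $\var[\xi]$ gives any ratio $v_0/v_1$.

\subsection{Proof of Eqs.~\eqref{eq:free} and \eqref{eq:lower}}

In Eq.~\eqref{eq:design} we have $1\le u(N-1)+t\le p-1$, so each sequence consists of $N$ distinct non-zero residues. Every junction of $\ba^{(a,u)}$ joins some $b^+$ to $(b+a)^-$. Suppose that two different sequences $\ba^{(a,u)}$ and $\ba^{(a',u')}$ form a loop. The labels of its $+$ vertices are then invariant under adding $a-a'$ modulo $p$. If $a\ne a'$, they include every residue, which is impossible because $0$ is not a label. If $a=a'$, a $+$ vertex of the loop gives $u(N-1)+t=u'(N-1)+t'$ with $1\le t,t'\le N-1$. This forces $u=u'$, which is again a contradiction. Every pair therefore has $K=0$. For non-random $\mathbb{D}$, the values of $f$ are pairwise independent by Appendix~\ref{app:corr}, and Eq.~\eqref{eq:free} follows.

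For Eq.~\eqref{eq:lower}, use the example of Eq.~\eqref{eq:example} with $\xi=0$, so that $\var[f]=(N-1)\var[\zeta]$. Fix any $N_Z$ sequences, and let $n_{ab}$ be the number of them in which $b$ immediately follows $a$. These $N_X(N_X-1)$ numbers sum to $N_Z(N-1)$. Pairwise independence of the $\zeta_{ab}$ and the Cauchy--Schwarz inequality give
\begin{align}
\var[\hat F]=\frac{\var[\zeta]}{N_Z^2}\sum_{a\ne b}n_{ab}^2\ge\frac{(N-1)^2}{N_X(N_X-1)}\var[\zeta],
\end{align}
which is Eq.~\eqref{eq:lower}. Random sequences that are independent of the pool are covered by conditioning on them.

\end{document}
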